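# Optimal Sample Sizes for Gene Expression Means and Covariances under Moment and Covering Bounds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van der Laan and Bryan showed that the sample mean and covariance matrix of $p$ bounded expression measurements are uniformly consistent when $n/\log p\to\infty$, and deduced the consistency of estimated gene subsets. Their condition makes no use of co-expression. We determine what should replace it. Suppose that the arrays are i.i.d., that every gene has $L_q$ norm at most one for some $2<q\le\infty$, and that $N(r)\ge2$ medoids suffice to cluster the genes within distance $r$, the distance being the standard deviation of a difference. From $N$ we compute an index $D\le2+\frac12\log_2p$. The mean and covariance can be estimated consistently in the maximum norm, uniformly over this class, if and only if $n/D\to\infty$. Sample moments of suitably truncated data then suffice, and their parametric bootstrap versions are consistent as well. If $N(r)$ has order $\min(p,r^{-\alpha})$, then $D$ has order $\log\log p$ for $\alpha>2$, has order $\log^*p$ for $\alpha=2$, and is bounded for $\alpha<2$. For every $N$ and $q$, and all sufficiently small tolerances and error probabilities, we also find the minimax sample size up to factors depending only on $q$.

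*Some key words:* Gene expression, covariance matrix, covering number, minimax sample size, parametric bootstrap.

## 1. INTRODUCTION

### 1.1. *Microarray context*

Many rules for selecting and clustering genes are functions of the mean $\mu$ and covariance $\Sigma$ of an expression profile. Van der Laan and Bryan (2001) treat the output $\mathcal S=\mathbf S(\mu,\Sigma)$ of such a rule as a parameter. Their Theorem 3.1 states that, for bounded data and $n/\log p\to\infty$, all sample means and covariances converge simultaneously, so that a continuous rule recovers $\mathcal S$. Their Theorem 3.2 gives a sample size of order $\log(p/\delta)/\epsilon^2$ for accuracy $\epsilon$ and error probability $\delta$. Later work keeps the factor $\log p$ and relaxes boundedness. Ke et al. (2019) estimate covariances under four moments, and Aden-Ali et al. (2026) find the minimax error for the mean when $\Sigma$ is the identity.

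If many genes move together, a smaller sample should be enough. Three lines of work bear on this.

The first uses random entropy or Rademacher averages (Giné and Zinn, 1984; Lugosi and Mendelson, 2019). These quantities depend on the whole law and cannot be computed from $\Sigma$.

The second obtains errors governed by the Gaussian process with covariance $\Sigma$. Bartl and Mendelson (2025) do this for heavy-tailed data, assuming that the $L_4$ and $L_2$ norms of increments are equivalent and that the $L_2$ distances are known up to a constant.

The third, which is closest to this paper, concerns binary coordinates. For independent coordinates, Cohen and Kontorovich (2023) characterize convergence of the sample mean, Blanchard and Voráček (2024) find its rate, and Cohen et al. (2024) give minimax lower bounds. For a fixed infinite sequence of dependent binary coordinates, Blanchard et al. (2024) prove that the sample mean converges if the covering numbers for the distance $P(Y_j\ne Y_k)$ are integrable, and that no weaker covering condition suffices. They note that their finite-sample bounds are in general not tight. Their criterion is specific to binary data and is not implied by ours.

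### 1.2. *Overview of the results*

We allow real-valued measurements with arbitrary dependence, and assume only a marginal moment bound and a bound $N$ on the covering numbers determined by $\Sigma$. Theorem 3.1 replaces $n/\log p\to\infty$ by the necessary and sufficient condition $n/D\to\infty$. It contains the consistency theorem of van der Laan and Bryan. Theorem 3.2 gives a sample size formula for $(\mu,\Sigma)$ that no estimator improves by more than a constant factor. Their truncated sample moments attain it, at a truncation level that we specify.

The gain can be large. For bounded data with $N(r)$ of order $\min(p,r^{-\alpha})$, where $\alpha>2$ and $p\ge\epsilon^{-\alpha}$, the optimal sample size has order
$$
\frac{\log(1/\delta)}{\epsilon^2}+\frac{\log\log p}{\epsilon}.
$$

The index $D$ combines two known ingredients. One is Pisier's (1983) entropy integral $\int\sqrt{N(r)}\,dr$. The other is the ratio of a log-cardinality to the logarithm of an inverse variance, which appears in Cohen and Kontorovich (2023). The upper bound converts partial Pisier integrals into bracketing numbers. The lower bound constructs a collection of genes, one of which reproduces exactly the observed values of a gene with a different mean and variance.

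### 1.3. *Relevance of the assumptions*

Neither normality nor any equivalence of norms is assumed, and the estimator does not use the distances between genes. Necessity is meant in the minimax sense, for each covering bound separately. It is not asserted for each individual law. Indeed, Blanchard et al. (2024) exhibit two laws with the same covariance, for only one of which the sample mean is consistent.

### 1.4. *Organization of the paper*

Section 2 defines the estimators and the index. Section 3 states and proves the theorems. Section 4 evaluates the index in examples, and section 5 discusses limitations.

## 2. THE ESTIMATED SUBSET AND THE COVERING INDEX

### 2.1. *Estimators and subset rules*

We observe $n$ independent copies of $Y=(Y_1,\dots,Y_p)$, where $p\ge2$. Write $P_nX$ for the sample average of a variable $X$, $PX=EX$, and $\|X\|_q$ for its $L_q$ norm. The largest absolute entry of an array is $\|\cdot\|_{\max}$.

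Let $\phi_M(x)=\max\{-M,\min(x,M)\}$ and $W_j=\phi_M(Y_j)$. The estimators are
$$
\hat\mu_j=P_nW_j,\qquad \hat\Sigma_{jk}=P_nW_jW_k-\hat\mu_j\hat\mu_k,\qquad \hat{\mathbf S}=\mathbf S(\hat\mu,\hat\Sigma).
$$
The targets $\mu,\Sigma$ are the moments of the untruncated $Y$. The parametric bootstrap draws $n$ vectors from the possibly singular normal law with mean $\hat\mu$ and covariance $\hat\Sigma$. We denote their sample moments by $(\tilde\mu,\tilde\Sigma)$, and put $\tilde{\mathbf S}=\mathbf S(\tilde\mu,\tilde\Sigma)$.

Following van der Laan and Bryan, call a rule *continuous* along a sequence of laws if, for every sequence $(\mu',\Sigma')$ with $\|(\mu',\Sigma')-(\mu,\Sigma)\|_{\max}\to0$, we have $\mathbf S(\mu',\Sigma')=\mathcal S$ eventually. Such a rule is, for all large $n$, constant on a ball of fixed radius about $(\mu,\Sigma)$. Otherwise a diagonal sequence would violate the definition.

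### 2.2. *The covering index*

The distance between genes $j$ and $k$ is $d(j,k)=(\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk})^{1/2}$. A *covering bound* is a nonincreasing function $N:(0,1]\to\{2,\dots,p\}$. A law *obeys* $N$ if, for each $0<r\le1$, some set of at most $N(r)$ genes has every gene within distance $r$ of it. Let $\mathcal P_q(N)$ be the class of laws that obey $N$ and satisfy $\max_j\|Y_j\|_q\le1$. Every law obeys $N\equiv p$.

For $0<\epsilon\le1$, put
$$
r_i=2^{-i}\sqrt\epsilon,\qquad N_i=N(r_i),\qquad A(l)=\sum_{i=0}^l2^{-i}\sqrt{N_i},\qquad a(l)=\log_2A(l),
$$
where $l=\infty$ is allowed. A *path* is a finite sequence $1=l_0<l_1<\dots<l_m=\infty$ whose finite terms are integers. Define
$$
D(\epsilon)=\inf_{\text{paths}}\ \sum_{s=0}^{m-1}\Big\{1+\frac{a(l_{s+1})}{l_s}\Big\},\qquad D=D(1).\tag{1}
$$
We call each summand the cost of a step.

**LEMMA 2.1.** *The function $D(\epsilon)$ is nonincreasing, and*

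(i) $1\le D(\epsilon)\le2+\frac12\log_2p$;

(ii) $D(\epsilon/4)\le2D(\epsilon)$, *so that* $D(\epsilon)\le2D/\sqrt\epsilon$;

(iii) $\log_2N_l\le2lD(\epsilon)$ *for* $l\ge1$.

*Proof.* Monotonicity is inherited from $N$. For (i), use the path $1,\infty$ and $A(\infty)\le2\sqrt p$.

For (ii), the function $a'$ belonging to $\epsilon/4$ satisfies $a'(l)\le1+a(l+1)$. Replace each $l_s$ by $\max(1,l_s-1)$ and delete any repetition. The cost of each step at most doubles.

For (iii), take any path and the step with $l_s\le l<l_{s+1}$. Its cost is at least $1+a(l)/l$, while $\frac12\log_2N_l\le l+a(l)$. $\square$

## 3. ASYMPTOTIC THEORY

Throughout, $c,C,C_0,C_1$ are positive constants depending only on $q$, and $c,C$ may change from line to line. Put
$$
\kappa=\frac q{q-2},\qquad\theta=2-\kappa=\frac{q-4}{q-2}.
$$
For $q>4$, also put
$$
\nu=\frac{q-2}{q-3},\qquad I=\Big[\sum_{l\ge0}\Big\{2^{-\theta l}\sqrt{\log_2N(2^{-l})}\Big\}^\nu\Big]^{1/\nu}.
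$$
At $q=\infty$ all exponents take their limiting values, and $I$ is a discrete form of Dudley's entropy integral. Lemma 2.1(iii) gives $1\le I^2\le CD$.

We recall four standard tools. Let $\mathcal F$ be a finite class of variables with $|f|\le b$ and $Ef^2\le v$, and let $S=\max_{\mathcal F}|(P_n-P)f|$. Write $\psi(x)=\sqrt{vx/n}+bx/n$.

Bernstein's inequality gives $P\{|(P_n-P)f|>C\psi(x)\}\le2e^{-x}$ for each $f$, and hence
$$
ES\le C\psi\{\log(2|\mathcal F|)\}.\tag{2}
$$
Talagrand's inequality (see Bousquet, 2002) gives
$$
P\{S>2ES+C\psi(x)\}\le e^{-x}.\tag{3}
$$
If $v<\tau^2$ and $N_{[\,]}(u)$ is the number of brackets of $L_2$ size $u$ needed to cover $\mathcal F$, then Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
$$
ES\le C\Big(\frac J{\sqrt n}+\frac{bJ^2}{\tau^2n}\Big),\qquad J=\int_0^\tau\sqrt{1+\log N_{[\,]}(u)}\,du.\tag{4}
$$
Finally, attach an independent random sign $\xi$ to each observation, and let $\mathcal R(\mathcal F)=E\max_{\mathcal F}|P_n\xi f|$. Then
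$$
\tfrac12ES\le\mathcal R(\mathcal F)\le2ES+\sqrt{v/n}.\tag{5}
$$
By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), $\mathcal R$ grows by a factor of at most $2K$ if every $f$ is multiplied by one variable bounded by $K$, or composed with one $K$-Lipschitz function vanishing at zero.

**THEOREM 3.1 (CONSISTENCY).** *Fix $2<q\le\infty$. Let $p$ and $N$ vary with $n$, and let $D_n$ be the corresponding index.*

(a) *Suppose that $n/D_n\to\infty$, and take $M=C_0(n/D_n)^{1/(3q-4)}$, with $C_0$ as in Theorem 3.2. Then*
$$
\|(\hat\mu,\hat\Sigma)-(\mu,\Sigma)\|_{\max}\to0
$$
*in probability, uniformly over $\mathcal P_q(N)$. Along any sequence of these laws for which the subset rule is continuous, $P(\hat{\mathbf S}=\mathcal S)\to1$.*

(b) *Suppose that $n/D_n\not\to\infty$. Then no estimator of $\mu$, and no estimator of $\Sigma$, is consistent in the maximum norm uniformly over $\mathcal P_q(N)$. Moreover, for some $\gamma>0$, no procedure recovers $\{j:\mu_j>2\gamma\}$ with probability tending to one uniformly over the laws in $\mathcal P_q(N)$ that have no $\mu_j$ in $(\gamma,3\gamma)$.*

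**THEOREM 3.2 (SAMPLE SIZE FORMULA).** *Let $2<q\le\infty$, $0<\epsilon\le1/16$ and $0<\delta\le1/100$, and let $N$ be any covering bound. Define*
$$
n^*=\begin{cases}\dfrac{D(\epsilon)+\log(1/\delta)}{\epsilon^\kappa},&2<q\le4,\\[3mm]
\dfrac{D(\epsilon)}{\epsilon^\kappa}+\dfrac{I^2+\log(1/\delta)}{\epsilon^2},&4<q\le\infty.\end{cases}
$$
*There are constants $c,C$ and $C_0\ge4$, depending only on $q$, with the following properties.*

(a) *If $n\ge Cn^*$ and $M=C_0\epsilon^{-1/(q-2)}$, then every law in $\mathcal P_q(N)$ satisfies*
$$
P\{\|(\hat\mu,\hat\Sigma)-(\mu,\Sigma)\|_{\max}>\epsilon\}\le\delta.
$$

(b) *If any estimator of $(\mu,\Sigma)$ has this guarantee over $\mathcal P_q(N)$, then $n\ge cn^*$.*

When $q=\infty$ the truncation has no effect. After rescaling, Lemma 2.1(i) therefore shows that Theorem 3.1(a) includes Theorem 3.1 of van der Laan and Bryan. We prove Theorem 3.2 first.

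### 3.1. *Fluctuations within clusters*

Fix $\epsilon$ and a law obeying $N$. For each $i\ge1$, choose an $r_i$-net of at most $N_i$ genes. Take $\ell\ge1$ so large that $r_\ell$ is below every positive distance. Let $\pi_\ell j$ be a nearest point to $j$ in the $\ell$th net. Going downwards, let $\pi_{i-1}j$ be a nearest point to $\pi_ij$ in the $(i-1)$th net, with ties broken by a fixed rule. Put $\pi_i=\pi_\ell$ for $\ell<i\le\infty$.

Thus $\pi_ij$ determines $\pi_{i-1}j$, and $d(\pi_ij,\pi_{i-1}j)\le2r_i$. Write $\pi=\pi_1$ and call its values the medoids. Note that $d(j,\pi j)\le\sqrt\epsilon$.

**LEMMA 3.1.** *Let $X_1,\dots,X_p$ be functions of $Y$ with $|X_j|\le M$ and $\|X_j-X_k\|_2\le d(j,k)$. Then, with an absolute constant $C$,*
$$
E\max_j|(P_n-P)(X_j-X_{\pi j})|\le C\Big\{\frac\epsilon M+\frac{MD(\epsilon)}n\Big\}.
$$

*Proof.* Fix $1\le l<l'\le\infty$. Put $g_j=X_{\pi_{l'}j}-X_{\pi_lj}$ and $h=l+a(l')$. We shall show that
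$$
E\max_j|(P_n-P)g_j|\le C\Big(\frac{2^{-l}\epsilon}M+\frac{Mh}{ln}\Big).\tag{6}
$$
Since $X_j=X_{\pi_\infty j}$ almost surely and $h/l$ is the cost of the step from $l$ to $l'$, summing (6) along a path proves the lemma.

We first construct brackets. Order the genes lexicographically by $(\pi_1j,\dots,\pi_\ell j)$, so that every fibre of every $\pi_i$ is an interval. Give the gap between consecutive genes $j,k$ the length
$$
\sum_{l<i\le l'}2^{-i}N_i^{-1/2}\,1\{\pi_ij\ne\pi_ik\}.
$$
The total length is less than $A(l')$. For any integer $K\ge1$, we can therefore cut the ordered list into at most $K+N_l$ cells, each of length at most $A(l')/K$, on which $\pi_l$ is constant.

If $\pi_i$ takes $n_i$ values on a cell, then
$$
\sum_{l<i\le l'}2^{-i}N_i^{-1/2}(n_i-1)\le A(l')/K.
$$
Consider the maximum minus the minimum of $X_{\pi_ij}-X_{\pi_{i-1}j}$ over the cell. It vanishes if $n_i=1$. Otherwise its $L_2$ norm is at most $4r_i\sqrt{n_i}<6r_i\sqrt{n_i-1}$. By the Cauchy–Schwarz inequality,
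$$
\Big\|\max_{\rm cell}g_j-\min_{\rm cell}g_j\Big\|_2\le6\sqrt\epsilon\sum_{l<i\le l'}2^{-i}\sqrt{n_i-1}\le\frac{6\sqrt\epsilon\,A(l')}{\sqrt K}.
$$
Put $\tau=3r_l$, so that $\|g_j\|_2<\tau$. For $0<u\le1$, take $K=\lceil4^{h+1}/u^2\rceil$. Since $N_l\le4^h$, we obtain at most $6\cdot4^h/u^2$ cells, each contained in a bracket of size $u\tau$.

Now split $g_j$ at height $b=M/l$. The map $\phi_b$ is monotone and 1-Lipschitz, so it preserves the bracketing bound. Hence $J\le C\tau\sqrt h$ in (4), and
$$
E\max_j|(P_n-P)\phi_b(g_j)|\le C\Big(\tau\sqrt{\frac hn}+\frac{bh}n\Big)\le C\Big(\frac{\tau^2}b+\frac{bh}n\Big).
$$
As $\tau^2/b=9l4^{-l}\epsilon/M$, this is within the bound (6).

For the remainder, use the cells with $u=1$. On each cell put $G=\max_{\rm cell}|g_j|$ and $F=G1\{G>b\}$. Then $\|G\|_2\le2\tau$, so
$$
|g_j-\phi_b(g_j)|\le F\le2M,\qquad EF\le4\tau^2/b.
$$
For $\lambda>0$, convexity gives $Ee^{\lambda F/(2M)}\le\exp\{(e^\lambda-1)EF/(2M)\}$. Bounding a maximum of exponentials by their sum, we find
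$$
E\max_{\rm cells}(P_nF+EF)\le\frac{2M\log(6\cdot4^h)}{n\lambda}+\Big(1+\frac{e^\lambda-1}\lambda\Big)\frac{4\tau^2}b.
$$
The choice $\lambda=l\log2$ completes the proof of (6). $\square$

### 3.2. *Sufficiency of the sample size*

*Proof of Theorem 3.2(a).* We show that $n\ge n^*$ and $M=4\epsilon^{-1/(q-2)}$ give error at most $C_1\epsilon$ with probability $1-\delta$, where $C_1\ge1$. Replacing $\epsilon$ by $\epsilon/C_1$ then proves the assertion, because by Lemma 2.1(ii) this changes $n^*$ by a bounded factor.

We have $M^2=16\epsilon^{\theta-1}$ and $n\ge D(\epsilon)\epsilon^{\theta-2}$. Consequently
$$
\psi(x)\le C\epsilon\quad\text{whenever}\quad v\le CM^2\epsilon,\quad b\le CM^2,\quad x\le CD(\epsilon).\tag{7}
$$
The bound of Lemma 3.1 is at most $C\epsilon/M$. By Lemma 2.1(iii), the logarithm of the number of medoids is at most $2D(\epsilon)$.

*Step 1: centring the truncation.* Put
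$$
Z_j=Y_j-\mu_j,\qquad U_j=\phi_{M/2}(Z_j),\qquad T_j=\min\{(|Z_j|-M/2)_+,\,2M\}.
$$
Both $U_j$ and $T_j$ are fixed 1-Lipschitz functions of $Z_j$, so Lemma 3.1 applies to them, with $2M$ in place of $M$ for $T_j$. Since $|\mu_j+U_j|\le M$,
$$
|W_j-(\mu_j+U_j)|\le T_j.\tag{8}
$$
From $\|Z_j\|_q\le2$ we obtain
$$
|EU_j|+ET_j\le C\epsilon/M,\qquad ET_j^2+|EU_jU_k-\Sigma_{jk}|\le C\epsilon.\tag{9}
$$
For the last term, bound $|Z_jZ_k-U_jU_k|$ by $z^21\{z>M/2\}$, where $z=\max(|Z_j|,|Z_k|)$. When $q=\infty$, the left sides in (9) vanish.

Adjoin an index $0$, with $U_0=1$, which serves as its own medoid in every net. Define
$$
S_1=\max_{0\le j,k\le p}|(P_n-P)U_jU_k|,\qquad S_2=M\max_{1\le j\le p}|(P_n-P)T_j|.
$$
By (8), the sample means and covariances of $W$ differ from those of $\mu+U$ by at most $4M\max_jP_nT_j$. In view of (9), it suffices to show that $S_1+S_2\le C\epsilon$ with probability $1-\delta$.

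The variables in both maxima are bounded by $2M^2$ and have second moments at most $C\max(1,\epsilon^\theta)$. For $q\le4$ this uses $EU_j^4\le CM^{4-q}\le C\epsilon^\theta$. Since $n\ge\log(1/\delta)\epsilon^{-\max(2,\kappa)}$, inequality (3) reduces our task to proving
$$
ES_1+ES_2\le C\epsilon.\tag{10}
$$
For $S_2$, apply Lemma 3.1 to $T_j-T_{\pi j}$, and apply (2) and (7) to $MT_{\pi j}$.

*Step 2: reduction to medoids.* Put $R_j=U_j-U_{\pi j}$, so that $|R_j|\le M$ and $ER_j^2\le\epsilon$. Lemma 3.1 and (5) give
$$
\mathcal R(\{R_j\})\le C\epsilon/M+\sqrt{\epsilon/n}\le C\epsilon/M.
$$
Expand
$$
U_jU_k=U_{\pi j}U_{\pi k}+U_{\pi j}R_k+R_jU_{\pi k}+R_jR_k.
$$
Contraction and the identity $4R_jR_k=(R_j+R_k)^2-(R_j-R_k)^2$ show that the last term contributes at most $C\epsilon$ to $ES_1$.

For a fixed medoid $i$, contraction also gives $E\max_k|(P_n-P)U_iR_k|\le C\epsilon$. These products are bounded by $M^2$ and have second moments at most $M^2\epsilon$. Apply (3), take a union bound over the medoids, and integrate the tail. By (7), the two cross terms contribute at most $C\epsilon$.

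It remains to treat $U_jU_k$ for medoids $j,k$. If $q\le4$, their second moments are at most $C\epsilon^\theta\le CM^2\epsilon$, and (2) and (7) finish the proof.

*Step 3: medoids when $q>4$.* Let $l^*$ be the least integer with $2^{-l^*}\le\sqrt\epsilon/2$. For $0\le l<l^*$, let $\rho_l$ map each gene to a nearest point of a $2^{-l}$-net of size at most $N(2^{-l})$. Apart from $0$, there are at most $N(2^{-l^*})$ medoids.

We chain with truncation levels that depend on the pair $(j,k)$. Put $m=\max(|U_j|,|U_k|)$ and $\beta(x)=\|m^21\{m>x\}\|_2$. Let $M_l$ be the least $x\in\{1,2,4,\dots\}$ with $\beta(x)\le x2^{-l}$. These levels are nondecreasing in $l$. If $q=\infty$, then $M_l\le2$. If $q<\infty$, then
$$
\sum_{l\ge0}M_l^{q-2}4^{-l}\le C.\tag{11}
$$
Indeed, the terms with $M_l=1$ total at most $4/3$. If $M_l=2x$ with $x\ge1$, then $2^{-l}<\beta(x)/x$, so all such terms total at most $Cx^{q-4}\beta(x)^2$. Summing over dyadic $x$ gives at most $CEm^q\le C$.

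Set $\Pi_{-1}=0$, $\Pi_{l^*}=U_jU_k$, and
$$
\Pi_l=\phi_{M_l}(U_{\rho_lj})\,\phi_{M_l}(U_{\rho_lk})\qquad(0\le l<l^*).
$$
Then $\|U_jU_k-\Pi_l\|_2\le\beta(M_l)+2M_l2^{-l}\le3M_l2^{-l}$. Also $\|\Pi_0\|_2\le4$. Hence
$$
\|\Pi_l-\Pi_{l-1}\|_2\le CM_l2^{-l}\qquad(0\le l\le l^*).
$$

Put $H_l=l+\log_2N(2^{-l})$. By (11), $M_l$ has at most $C(l+1)$ possible values. As $(j,k)$ varies, there are thus at most $e^{CH_l}$ differences $\Pi_l-\Pi_{l-1}$. Apply Bernstein's inequality to each, with exponent a large multiple of $(1+x)H_l$. With probability at least $1-e^{-x}$, every pair of medoids then satisfies
$$
|(P_n-P)U_jU_k|\le C(1+x)\sum_{l=0}^{l^*}\Big(M_l2^{-l}\sqrt{\frac{H_l}n}+\frac{M^2H_l}n\Big).
$$

The sequence $2^{-\theta l}\sqrt{H_l}$ has $\ell_\nu$ norm at most $CI$. By (11), the sequence $M_l2^{-(1-\theta)l}$ has bounded $\ell_{q-2}$ norm, and this also holds for $q=\infty$. Hölder's inequality gives $\sum M_l2^{-l}\sqrt{H_l}\le CI$. Moreover $H_l\le C4^{\theta l}I^2$, so $M^2\sum_{l\le l^*}H_l\le CI^2/\epsilon$. Integrating in $x$ bounds the expected maximum by
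$$
C\Big(\frac I{\sqrt n}+\frac{I^2}{n\epsilon}\Big)\le C\epsilon.
$$
This proves (10). $\square$

### 3.3. *Necessity of the sample size*

The next lemma shows that the index is attained. Its second construction uses nested spikes, a device familiar from work on the sharpness of entropy conditions; compare Hahn and Klass (1977) and the tree construction of Blanchard et al. (2024). Here many spikes must share one covering bound.

**LEMMA 3.2.** *For every covering bound $N$ and $0<\epsilon\le1$, there are an integer $k\ge0$ with $k+1\ge D(\epsilon)/600$, and a family $\mathcal F$ of at most $p-1$ functions $[0,1)\to[0,1]$, such that:*

(i) *every $f\in\mathcal F$ has $\|f\|_2\le1/4$;*

(ii) *for each $l\ge0$, at most $N_l-1$ members of $\mathcal F$ form a $2^{-l-1}$-net of $\mathcal F$ in $L_2$;*

(iii) *for any set of at most $k$ points, some $f\in\mathcal F$ equals one at all of them.*

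*Proof.* Put $u_0=1$. Let $u_{s+1}$ be the least finite $l$ with $a(l)\ge3\{u_s+a(u_s)\}$. Since $a$ is bounded, the sequence ends at some $u_S$, and $a(\infty)\le3\{u_S+a(u_S)\}$.

Consider the path through all $u_s$, all $u_s-1$ with $s\ge1$, and $\infty$. A step from $u_s$ to $u_{s+1}-1$, or from $u_s$ to $\infty$ when $s=S$, costs at most $4\{1+a(u_s)/u_s\}$. A step from $u_s-1$ to $u_s$ costs at most $2\{1+a(u_s)/u_s\}$. With $k_s=\lfloor a(u_s)/(48u_s)\rfloor$, we get
$$
D(\epsilon)\le6\sum_{s=0}^S(49+48k_s)\le600\Big\{1+\max\Big(S,\sum_sk_s\Big)\Big\}.
$$
It therefore suffices to construct one family with $k=\sum k_s$ and another with $k=S$. If $k=0$, take $\mathcal F=\{0\}$.

*First construction.* For each $s$ with $k_s\ge1$, divide $[0,1)$ into $k_s4^{u_s+2}$ equal intervals. Let $\mathcal F_s$ consist of the indicators of unions of $k_s$ of them. Each has norm $2^{-u_s-2}$, and
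$$
|\mathcal F_s|\le(e4^{u_s+2})^{k_s}\le2^{8u_sk_s}\le2^{a(u_s)/6}.
$$
Let $\mathcal F$ consist of all functions $\max_sf_s$ with $f_s\in\mathcal F_s$. Properties (i) and (iii) are immediate.

Two members with the same components for $u_s\le l$ are within $\sum_{u>l}2^{-u-1}=2^{-l-1}$ of each other. Since $a(u_{s+1})\ge3a(u_s)$, the number of choices of these components is at most
$$
2^{a(l)/4}\le(2\sqrt{N_l})^{1/4}<N_l.
$$
This proves (ii).

*Second construction.* For $u_{s-1}<i\le u_s$, let $m_i$ be the largest power of two not exceeding $N_i/N_{u_{s-1}}$. Let $Q_i(x)$ be the half-open dyadic interval of length $1/m_i$ containing $x$. Let $\mathcal F$ consist of the functions
$$
f=\min\Big\{1,\ \sum_{s=1}^S\ \sum_{u_{s-1}<i\le u_s}2^{-i-2}\sqrt{m_i}\,1_{Q_i(x_s)}\Big\},\qquad x_1,\dots,x_S\in[0,1).
$$
The $i$th summand has norm $2^{-i-2}$, which gives (i).

Two members with the same intervals at all levels $i\le l$ are within $2^{-l-1}$ of each other. The partitions are nested within each block. For $u_{s-1}<l\le u_s$, the number of choices of these intervals is therefore
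$$
m_l\prod_{1\le r<s}m_{u_r}\le N_l/N_1\le N_l-1.
$$
There is one choice for $l\le1$, and the count is constant for $l\ge u_S$. This proves (ii).

For (iii), put $z=2^{u_{s-1}}A(u_{s-1})\ge2\sqrt2$. Then $\sqrt{N_{u_{s-1}}}\le z$ and $A(u_s)\ge z^3$. The value of the $s$th block at $x_s$ is at least
$$
\frac{A(u_s)-A(u_{s-1})}{4\sqrt{2N_{u_{s-1}}}}\ge\frac{z^3-z/2}{4\sqrt2\,z}>1.
$$

In both constructions, the count at $l=u_S$ shows that $|\mathcal F|\le p-1$. $\square$

Cohen et al. (2024) use, in a product model, the fact that a rarely active coordinate can imitate a frequently active one. Lemma 3.2 lets us force such an imitation under any covering bound.

**LEMMA 3.3.** *Let $0<t\le1$ and $L>0$ satisfy $\eta=L^2t\le1$, and let $B$ be Bernoulli$(t)$. There is a law obeying $N$ in which one marked gene equals $LB$, while every other gene satisfies*
$$
0\le Y_j\le LB,\qquad EY_j\le Lt/4,\qquad EY_j^2\le\eta/16.
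$$
*If $nt\le D(\eta)/1200$ and the genes are relabelled uniformly at random, no procedure identifies the marked gene with probability greater than $3/4$.*

*Proof.* Apply Lemma 3.2 with $\epsilon=\eta$. Let $V$ be uniform on $[0,1)$ and independent of $B$. The unmarked genes are $LBf(V)$ for $f\in\mathcal F$, with repetitions to make $p$ genes in all. Their moments satisfy the stated bounds, and their distances are at most $\sqrt\eta\,\|f-f'\|_2$.

If $2^{-l-1}\sqrt\eta<r\le2^{-l}\sqrt\eta$, the marked gene and the net in (ii) form an $r$-net of size at most $N_l\le N(r)$. If $r>\sqrt\eta$, two genes suffice. So the law obeys $N$.

By Markov's inequality, with probability at least $1/2$ there are at most $k$ observations with $B=1$. On this event, (iii) supplies an unmarked gene whose $n$ observed values all equal those of the marked gene. Condition on the sampled values of $(B,V)$ and fix one such gene. Exchanging the labels of these two genes preserves both the data and the law of the relabelling. The conditional probability of success is thus at most $1/2$. $\square$

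*Proof of Theorem 3.2(b).* Suppose that an estimator has the stated guarantee.

*The term involving $D(\epsilon)$.* For $0<\eta\le1/2$, take
$$
t=\eta^\kappa,\qquad L=t^{-1/q}.\tag{12}
$$
Then $L^2t=\eta$, and the law in Lemma 3.3 and its relabellings belong to $\mathcal P_q(N)$. The marked gene has variance at least $\eta/2$, and the others have variance at most $\eta/16$. With $\eta=8\epsilon$, the largest estimated variance identifies the marked gene with probability at least $1-\delta$. Lemmas 3.3 and 2.1(ii) give
$$
n\ge cD(\epsilon)\epsilon^{-\kappa}.\tag{13}
$$

*The terms involving $\delta$.* Let all genes equal one variable. The choices $0$ and $LB$, with $L,t$ as above, have variances more than $2\epsilon$ apart. Under the second, the sample is identically zero with probability $(1-t)^n$. Hence $2\delta\ge(1-t)^n$, and $n\ge c\epsilon^{-\kappa}\log(1/\delta)$.

Next let $P_\pm$ be the laws of $m$ independent signs with mean $\pm\alpha$. The Cauchy–Schwarz inequality gives
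$$
\sum\frac{P_+P_-}{P_++P_-}\ge\frac12\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac12(1-\alpha^2)^m.\tag{14}
$$
The left side is at most $\sum\min(P_+,P_-)$, which bounds from below the sum of the two error probabilities of any test. Taking $m=n$ and $\alpha=2\epsilon$ gives
$$
n\ge c\epsilon^{-2}\log(1/\delta).\tag{15}
$$

*The term involving $I$, for $q>4$.* Put
$$
h_l=\lfloor\log_2N(2^{-l})\rfloor-1,\qquad h_{-1}=0,\qquad\Delta_l=h_l-h_{l-1},\qquad x_l=2^{-\theta l}\sqrt{\Delta_l}.
$$
Only finitely many $x_l$ are nonzero. Since $2^{-\theta l}\sqrt{h_l}\le\sum_{i\le l}2^{-\theta(l-i)}x_i$, Young's convolution inequality gives $I\le C(1+\|x\|_{\ell_\nu})$. By (15), it remains to prove $\|x\|_{\ell_\nu}\le C\epsilon\sqrt n$, and we may assume $x\ne0$.

Choose $w_l\ge0$ with $\|w\|_{\ell_{q-2}}=1$ and $\sum w_lx_l=\|x\|_{\ell_\nu}$. Define
$$
L_l=\max(1,2^{(1-\theta)l}w_l),\qquad t_l=4^{-l-2}L_l^{-2},\qquad\alpha_l^2=\tfrac12\min\{1,\Delta_l/(2nt_l)\}.
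$$
Build a tree with root at level $-1$, in which each node at level $l-1$ has $2^{\Delta_l}$ children. Stop at the last level with $\Delta_l>0$. Assign to each node $v$ at level $l\ge0$ a parameter $\omega_v=\pm\alpha_l$.

An observation is generated as follows. With probability $t_l$, level $l$ is selected, and each node $v$ at that level receives an independent sign with mean $\omega_v$. A reference gene $Y_*$ then equals $L_l$. The gene attached to leaf $j$ equals $L_l$ times the sign of its ancestor $v_l(j)$ at level $l$. With the remaining probability all genes vanish. Repeat genes to make $p$ in all.

For finite $q$, every gene has $q$th absolute moment $\sum L_l^{q-2}4^{-l-2}\le(4/3+1)/16$. For $q=\infty$, all $L_l$ equal one. Leaves with a common ancestor at level $l$ are within distance $2^{-l-1}$, and $2^{h_l}+1\le N(2^{-l})$. Thus all these laws belong to $\mathcal P_q(N)$. Our estimator yields simultaneous estimates of
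$$
\Sigma_{*j}+\mu_*\mu_j=EY_*Y_j=\sum_l4^{-l-2}\omega_{v_l(j)}\tag{16}
$$
with error at most $4\epsilon$, with probability at least $1-\delta$.

Give the $\omega_v$ independent symmetric priors. Reveal the selected levels and all generated signs, and let $\omega'$ be an independent draw from the resulting posterior. Conditionally on the selected levels, the pairs $(\omega_v,\omega'_v)$ are independent across nodes. At level $l$, the difference $\omega_v-\omega_v'$ takes each of the values $\pm2\alpha_l$ with a probability $\gamma_l\le1/4$, and is zero otherwise.

With probability at least $1/2$, level $l$ is selected at most $2nt_l$ times. In that case (14), together with $1-y\ge4^{-y}$ for $0\le y\le1/2$, gives $\gamma_l\ge2^{-\Delta_l}/4$. If $\Delta_l\ge1$, the largest difference among $b=2^{\Delta_l}$ siblings then has conditional expectation
$$
2\alpha_l\{1-(1-\gamma_l)^b-\gamma_l^b\}\ge2\alpha_l(1-e^{-1/4}-1/16)\ge\alpha_l/4.
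$$
In all cases this expectation is nonnegative, and $\alpha_l=0$ when $\Delta_l=0$.

Descend the tree, always choosing a child with the largest difference. Let $V$ be the difference between the values of (16) under $\omega$ and $\omega'$ at the leaf reached, and put $\Lambda=\sum4^{-l-2}\alpha_l$. Then $EV\ge\Lambda/8$ and $V\le2\Lambda$, so $P(V>\Lambda/16)\ge1/32$.

On the other hand, $\omega$ and $\omega'$ have the same joint law with the data. The estimates are therefore within $4\epsilon$ of both targets with probability at least $1-2\delta$, and then $V\le8\epsilon$. Since $2\delta<1/32$, we conclude that $\Lambda\le128\epsilon$. Substituting for $\alpha_l$ and using $2^{-l}L_l\sqrt{\Delta_l}\ge w_lx_l$, we find an absolute constant $K$ such that
$$
\sum_l\min(4^{-l},\,w_lx_l/\sqrt n)\le K\epsilon.
$$
When $4^{-l}>K\epsilon$, the minimum must be its second argument. These levels contribute at most $K\epsilon\sqrt n$ to $\sum w_lx_l$. For the other levels, $w_l\le1$, Lemma 2.1(iii) and (13) give
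$$
\sum_{4^{-l}\le K\epsilon}w_lx_l\le C\epsilon^{\theta/2}\sum_{i\ge0}2^{-\theta i}\sqrt{(i+1)D(\epsilon)}\le C\epsilon\sqrt n.
$$
Hence $\|x\|_{\ell_\nu}\le C\epsilon\sqrt n$. $\square$

*Proof of Theorem 3.1.* (a) By Lemma 2.1, $n^*\le C\{D_n+\log(1/\delta)\}\epsilon^{-\kappa-1}$. Take
$$
\epsilon_n=(D_n/n)^{1/(\kappa+2)},\qquad\delta_n=\exp(-\epsilon_n^{-1/2}).
$$
Both tend to zero, and $n^*\le Cn\sqrt{\epsilon_n}$. Since $(\kappa+2)(q-2)=3q-4$, the stated $M$ is the truncation level in Theorem 3.2(a), which applies for all large $n$. The conclusion about subsets follows from the fixed ball described in section 2.1.

(b) Pass to a subsequence on which $n/D_n$ is bounded. Since $D_n(\eta)\ge D_n$, we can fix $\eta$ in (12) so small that Lemma 3.3 applies throughout this subsequence. The marked gene is separated from the others by a fixed amount, both in mean and in variance. All the assertions follow, with $\gamma=Lt/4$. $\square$

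### 3.4. *Two moments, and the parametric bootstrap*

Rules that use only the mean make sense when $q=2$. In that case $D$ alone determines the sample size. The upper bound uses the uniform median-of-means argument, as in Lugosi and Mendelson (2019).

**THEOREM 3.3.** *Let $0<\epsilon\le1/16$ and $0<\delta\le1/100$. The smallest sample size that permits estimation of $\mu$ with maximum error $\epsilon$ and probability at least $1-\delta$, uniformly over $\mathcal P_2(N)$, is within absolute constant factors of*
$$
\frac{D+\log(1/\delta)}{\epsilon^2}.
$$

*Proof.* Form $k=\lceil C\{D+\log(1/\delta)\}\rceil$ blocks of $m=\lceil16/\epsilon^2\rceil$ observations, and take coordinatewise medians of the block means $\bar Y$. The variables
$$
X_j=\min\{1,\sqrt m\,|\bar Y_j-\mu_j|/4\}
$$
satisfy $EX_j\le1/4$ and $\|X_i-X_j\|_2\le d(i,j)$. Their law therefore belongs to $\mathcal P_\infty(N)$. By Theorem 3.2(a) at accuracy $1/16$, with probability at least $1-\delta$ all their averages over the $k$ blocks are at most $5/16$. For each gene, more than half of the block means are then within $4/\sqrt m\le\epsilon$ of $\mu_j$.

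For the lower bound, use Lemma 3.3 with $t=16\epsilon^2$ and $L=t^{-1/2}$. Then $\eta=1$, the marked mean is $4\epsilon$, and the others are at most $\epsilon$. Hence $n\ge cD/\epsilon^2$. The proof of (15) supplies the other term. $\square$

The bootstrap needs no stronger growth condition than the estimators themselves.

**THEOREM 3.4.** *Under the conditions of Theorem 3.1(a), along any sequence of laws in $\mathcal P_q(N)$,*
$$
\|(\tilde\mu,\tilde\Sigma)-(\mu,\Sigma)\|_{\max}\to0
$$
*in probability. If the subset rule is continuous, then $P(\tilde{\mathbf S}=\mathcal S\mid\text{data})\to1$ in probability. In particular, the bootstrap inclusion probabilities of genes and of pairs of genes converge uniformly, in probability, to the corresponding indicators.*

*Proof.* Attach an independent standard normal variable $g$ to each observation. Given the data, $\sqrt n\,P_ng(W-\hat\mu)$ is centred normal with covariance $\hat\Sigma$. Thus
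$$
\zeta=E_g\max_j|P_ng(W_j-\hat\mu_j)|=E(\|\tilde\mu-\hat\mu\|_{\max}\mid\text{data}).
$$
Use the notation of section 3.2, with $\epsilon=\epsilon_n/C_1$. Split $g$ according to whether $|g|\le K$. By (8), contraction and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\zeta\le{}&2KE_\xi\max_j|P_n\xi U_j|+\|g1\{|g|>K\}\|_2\max_j(P_nU_j^2)^{1/2}\\
&+\Big(2M\max_jP_nT_j\Big)^{1/2}+\|\hat\mu-\mu\|_{\max}.
\end{aligned}
$$
By (5), (9), (10) and Theorem 3.1(a), the first, third and fourth terms tend to zero in probability for fixed $K$, and $\max_jP_nU_j^2\le1+o_P(1)$. Letting $K\to\infty$ gives $\zeta\to0$ in probability.

For an $n\times p$ standard Gaussian matrix $\Gamma$, a standard Gaussian vector $G$, and a bounded set $T\subset\mathbb R^p$, Theorem 9.1.1 of Vershynin (2018) states that
$$
E\sup_{x\in T}\big|\,|\Gamma x|-\sqrt n\,|x|\,\big|\le CE\sup_{x\in T}|\langle G,x\rangle|,\tag{17}
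$$
where the vector norms are Euclidean. Apply this conditionally, with $T=\{\hat\Sigma^{1/2}(e_j\pm e_k)\}$ and $e_j$ the coordinate vectors. The right side is at most $C\sqrt n\,\zeta$, and $\sup_T|x|$ is bounded in probability. Squaring and polarizing show that the bootstrap second moments about $\hat\mu$ differ from $\hat\Sigma$ by $o_P(1)$ in the maximum norm. Together with $\zeta\to0$ and Theorem 3.1(a), this proves the first assertion. The others follow from continuity and Markov's inequality. $\square$

## 4. EXAMPLES

Table 1 gives the order of $D$ for large $p$. Here $\log^*p$ is the number of applications of $\log_2$ needed to bring $p$ down to at most one. In this section constants may depend on $\alpha>0$.

Table 1. *The quantity that $n$ must dominate for uniform consistency.*

| Covering bound $N(r)$ | Order of $D$ |
|---|---|
| $p$ | $\log p$ |
| $K$ for $r\ge\tau$ and $p$ for $r<\tau$, with $2\le K\le p$, $\tau\le1/4$ | $\log K+\log p/\log(1/\tau)$ |
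| $\min(p,\lceil2^{r^{-\alpha}}\rceil)$ | $\log p/\log\log p$ |
| $\min(p,\lceil2r^{-\alpha}\rceil)$, $\alpha>2$ | $\log\log p$ |
| $\min(p,\lceil2r^{-2}\rceil)$ | $\log^*p$ |
| $\min(p,\lceil2r^{-\alpha}\rceil)$, $\alpha<2$ | $1$ |

In the first three rows, the lower bounds follow from Lemma 2.1(iii). The upper bounds use the paths $(1,\infty)$, $(1,\lfloor\log_2(1/\tau)\rfloor,\infty)$ and $(1,\lceil\log_2\log_2p/(2\alpha)\rceil,\infty)$. In the last row, $A(\infty)$ is bounded.

For the remaining two rows, put $\bar l=\min(l,\lceil\alpha^{-1}\log_2p\rceil)$. If $\alpha>2$, then $a(l)$ has order $\bar l$. The doubling path, ended once $N$ reaches $p$, costs $O(\log\log p)$. Conversely, a step of cost $z$ increases $\log\bar l$ by at most $Cz$.

If $\alpha=2$, then $A(l)$ has order $\bar l$. The path $l_{s+1}=2^{l_s}$, ended in the same way, costs $O(\log^*p)$. Conversely, a step of cost $z$ satisfies $\bar l_{s+1}\le C2^{z\bar l_s}$, and so increases $\log^*\bar l$ by at most $Cz$.

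In the fourth row, for $\epsilon\le1/16$ and $p\ge\epsilon^{-\alpha}$, the function $a(l)$ has order $\log(1/\epsilon)+\min(l,\log p)$. The same argument shows that $D(\epsilon)$ has order $\log(1/\epsilon)+\log\log p$. Since $I$ is bounded, Theorem 3.2 with $q=\infty$ yields the formula in section 1.2.

## 5. DISCUSSION

The examples separate two effects of co-expression. In the last three rows of Table 1, Dudley's entropy integral is bounded, so (17) gives consistency for multivariate normal data however large $p$ may be. Under moment bounds alone, a dependence on $p$ remains when $\alpha\ge2$. It arises because nearly identical genes can differ sharply on a few arrays. The index $D$ measures how many arrays can be affected at once, and Lemma 3.3 shows that no change of estimator removes this effect.

Our constants are not evaluated, so Theorem 3.2 identifies the order of the sample size and does not replace explicit numerical bounds for small studies. A covering bound must be assumed when planning an experiment, and we do not estimate it from the data. Finally, Theorem 3.4 concerns convergence to the degenerate law at $\mathcal S$. It makes no claim about the coverage of bootstrap confidence regions.
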